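\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,bm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\gb}{\boldsymbol{g}}
\newcommand{\hb}{\boldsymbol{h}}
\newcommand{\mb}{\boldsymbol{m}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Mb}{\boldsymbol{M}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{A Short Proof of the Rate of Learning a Strongly Variationally Stable Equilibrium}
\author{Claude}
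\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of the theorem of Tatarenko and Kamgarpour that zeroth-order gradient play learns a strongly variationally stable Nash equilibrium at the rate $O\left(\frac{Nd}{t^{1/2}}\right)$ with one-point feedback and $O\left(\frac{N^2d^2}{t}\right)$ with two-point feedback. One application of dominated convergence replaces the analysis of the game in mixed strategies, and the rates follow from a telescoping sum. The proof needs one derivative fewer and gives explicit constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

In zeroth-order learning, a player sees the values of her cost function but not its gradient. She therefore perturbs her action at random, builds a gradient estimate from the observed cost, and takes a projected step. The speed of this procedure is determined by the bias and the variance of the estimate.

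For strongly monotone games with one-point feedback, the work \cite{BLM} proved the mean-square rate $O(t^{-1/3})$, which was improved to $O(t^{-1/2})$ in \cite{DFR,TK22}. Tatarenko and Kamgarpour \cite{TK} then replaced strong monotonicity by strong variational stability of the equilibrium, a notion taken from \cite{MZ}. For $N$ players with $d$-dimensional actions and Gaussian perturbations, \cite[Theorem~1]{TK} gives almost sure convergence, with the rate $O(Nd/t^{1/2})$ for one query per step and $O(N^2d^2/t)$ for two.

The proof in \cite{TK} is the only proof of this theorem known to us. It passes to the game in mixed strategies, whose costs are Gaussian averages of the original ones. It identifies the pseudo-gradient of that game, shows that the equilibrium is almost stable for it, and ends with two lemmas on recursive inequalities. For four of its ingredients it refers to \cite{TK19,TK22}. The later works \cite{TK24,TK25}, on games with coupling constraints, also go through mixed strategies.

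There is an older and more direct approach in zeroth-order optimization, and we follow its outline. The bias is found by a Taylor expansion in which symmetry removes the quadratic term \cite{PT,Spall}; see in particular \cite[Lemma~2.3]{APT}. It is then absorbed into the contraction by Young's inequality, a standard step used for example in \cite{APT} and, for congestion games, in \cite{MKF}. Viewing payoff-based estimates as biased gradients is also common in games \cite{BLM,MHC}. These analyses rely on smoothness bounds that hold wherever a query can fall. No such bounds are available in \cite{TK}: the queries range over the whole space, only the values of the costs are controlled at infinity, and the costs need not be twice differentiable. Our contributions are the following.
\begin{itemize}
\item We show that no such bounds are needed. A Taylor remainder keeps its order under Gaussian sampling (Lemma~\ref{lem:rem}). At orders $0$, $1$, and $2$, this one fact gives the one-point second moment, the two-point second moment, and the bias.
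\item We deduce all of \cite[Theorem~1]{TK}, under weaker assumptions. The bias turns out to be negligible, so its dependence on $N$ and $d$ never has to be estimated. The factors $Nd$ and $N^2d^2$ come from two Gaussian moments.
\end{itemize}

Section~\ref{sec:problem} describes the games, and Section~\ref{sec:procedure} recalls the algorithm and bounds the second moments of its estimates. The theorem is stated, discussed, and proved in Section~\ref{sec:rate}. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

\textbf{Notations.}
We write $[N]=\{1,\ldots,N\}$. A vector $\xb\in\R^{Nd}$ has blocks $\xb^1,\ldots,\xb^N\in\R^d$. The inner product $\langle\cdot,\cdot\rangle$, the norm $\|\cdot\|$, and the projection $\Proj$ are Euclidean. The symbol $\nabla$ without a subscript is the gradient, or the Jacobian, in all $Nd$ variables. The index $j\in\{1,2\}$ is the number of queries per step. Throughout, $\zb$ is a standard Gaussian vector in $\R^{Nd}$. As in \cite{TK}, the symbols $O(\cdot)$ and $o(\cdot)$ describe limiting behavior for a given game.

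\section{Game Setup}\label{sec:problem}

Player $i\in[N]$ has an action set $A^i\subseteq\R^d$ and a cost $J^i:\R^{Nd}\to\R$. Put $\Ab=A^1\times\cdots\times A^N$. A point of $\Ab$ is a \emph{Nash equilibrium} if no player can lower her cost by moving alone within her action set. The \emph{pseudo-gradient} is $\Mb=(\Mb^1,\ldots,\Mb^N)$, where $\Mb^i=\nabla_{\xb^i}J^i$. We number the assumptions as in \cite{TK}.

\begin{assumption}\label{as:basic}
Every $A^i$ is closed and convex, and every $J^i$ is continuously differentiable on $\R^{Nd}$.
\end{assumption}

\begin{assumption}\label{as:compact}
The set $\Ab$ is compact.
\end{assumption}

\begin{assumption}\label{as:svs}
There is a Nash equilibrium $\ab^*$ that is \emph{strongly variationally stable}: for some $\nu>0$,
\begin{align}\label{eq:svs}
\langle\Mb(\xb),\xb-\ab^*\rangle\ge\nu\|\xb-\ab^*\|^2\quad\text{for all }\xb\in\Ab.
\end{align}
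\end{assumption}

There is then no other Nash equilibrium. Indeed, at an equilibrium $\xb$ the players' first-order conditions add up to $\langle\Mb(\xb),\ab^*-\xb\rangle\ge0$, and \eqref{eq:svs} forces $\xb=\ab^*$.

\begin{rem}
Assumption~1 of \cite{TK} also requires $J^i$ to be convex in $\xb^i$. We do not use this.
\end{rem}

Our bounds involve two constants of the game:
\[
B=\max_{i\in[N],\,\xb\in\Ab}|J^i(\xb)|,\qquad
L=\max_{i\in[N],\,\xb\in\Ab}\|\nabla J^i(\xb)\|_\infty .
\]
Thus $L$ bounds each single partial derivative on $\Ab$.

\section{Payoff-based Learning Algorithm}\label{sec:procedure}

\subsubsection{Algorithm iterates}
We study \cite[Algorithm~1]{TK}, counting time from $t=1$ so that the step size $c/t$ is defined. From an arbitrary $\bmu(1)\in\R^{Nd}$, the players update their states by
\begin{align}\label{eq:alg}
\bmu^i(t+1)=\Proj_{A^i}[\bmu^i(t)-\gamma_t\mb^i_j(t)],\quad i\in[N].
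\end{align}
Here $\gamma_t>0$ is the step size and $\mb^i_j(t)$ is the gradient estimate defined next. Note that $\bmu(t)\in\Ab$ for $t\ge2$.

\subsubsection{Gradient estimation in one and two-point settings}
For a state $\bmu$ and a sampling radius $\sigma>0$, define
\begin{align}
\mb^i_1&=\sigma^{-1}J^i(\bmu+\sigma\zb)\,\zb^i,\label{eq:m1}\\
\mb^i_2&=\sigma^{-1}\big(J^i(\bmu+\sigma\zb)-J^i(\bmu)\big)\,\zb^i,\label{eq:m2}
\end{align}
and $\mb_j=(\mb^1_j,\ldots,\mb^N_j)$. Let $\zb(1),\zb(2),\ldots$ be independent copies of $\zb$. The query point at time $t$ is $\bxi(t)=\bmu(t)+\sigma_t\zb(t)$, and $\mb_j(t)$ is $\mb_j$ evaluated at $(\bmu,\sigma,\zb)=(\bmu(t),\sigma_t,\zb(t))$.

\subsubsection{Properties of the gradient estimators}
Since the queries are unbounded, the growth of the costs must be limited.

\begin{assumption}\label{as:growth}
For some $\alpha<2$ and all $i\in[N]$, we have $J^i(\xb)=O(\exp\{\|\xb\|^\alpha\})$ as $\|\xb\|\to\infty$.
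\end{assumption}

By continuity, $|J^i(\xb)|$ is then at most a constant times $e^{\|\xb\|^2/2}$ on all of $\R^{Nd}$. Since $\|\bmu+\hb\|^2/2\le\|\bmu\|^2+\|\hb\|^2$ and $\Ab$ is bounded, there is $C_0$ such that
\begin{align}\label{eq:growth}
|J^i(\bmu+\hb)|\le C_0e^{\|\hb\|^2},\quad\bmu\in\Ab,\ \hb\in\R^{Nd}.
\end{align}

\begin{definition}\label{def:rem}
A continuous function $r:\Ab\times\R^{Nd}\to\R$ is a \emph{remainder of order $k$}, where $k\in\{0,1,2\}$, if
\begin{itemize}
\item[(a)] $r(\bmu,\hb)=o(\|\hb\|^k)$ as $\hb\to0$, uniformly in $\bmu\in\Ab$;
\item[(b)] $|r(\bmu,\hb)|\le Ce^{\|\hb\|^2}$ for some $C$ and all $\bmu$, $\hb$.
\end{itemize}
\end{definition}

Each remainder below is a linear combination of values $J^i(\bmu+\vb)$ with $\|\vb\|\le\|\hb\|$ and of a polynomial in $\hb$ whose coefficients are continuous in $\bmu$. Such a function satisfies (b) by \eqref{eq:growth}, so only (a) will need checking.

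\begin{lem}\label{lem:rem}
If $r$ is a remainder of order $k$, then
\[
\sup_{\bmu\in\Ab}\E\big\|\sigma^{-k}r(\bmu,\sigma\zb)\,\zb\big\|^2\to0\quad\text{as }\sigma\to0.
\]
\end{lem}

\begin{proof}
For $\hb\ne0$ let $\rho(\hb)=\sup_{\bmu\in\Ab}|r(\bmu,\hb)|/\|\hb\|^k$. The quantity in question is at most $\E\{\rho(\sigma\zb)^2\|\zb\|^{2k+2}\}$. By (a), the integrand tends to zero almost surely. Moreover, $\rho(\hb)\le C'e^{\|\hb\|^2}$ for some $C'$, by (a) near the origin and by (b) elsewhere. For $\sigma^2\le1/8$ the integrand is thus bounded by the integrable variable $(C')^2e^{\|\zb\|^2/4}\|\zb\|^{2k+2}$, and dominated convergence applies.
\end{proof}

The orders $0$ and $1$ give the second moments.

\begin{lem}\label{lem:moment}
Under Assumptions~\ref{as:basic}, \ref{as:compact}, and~\ref{as:growth}, as $\sigma\to0$ and uniformly in $\bmu\in\Ab$,
\begin{align*}
\sigma^2\,\E\|\mb_1\|^2&\le B^2Nd+o(1),\\
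\E\|\mb_2\|^2&\le3L^2N^2d^2+o(1).
\end{align*}
\end{lem}

\begin{proof}
Fix $i$ and write $\gb=\nabla J^i(\bmu)$. Since $J^i$ and $\nabla J^i$ are uniformly continuous on compact sets,
\[
r_0=J^i(\bmu+\hb)-J^i(\bmu)\quad\text{and}\quad r_1=r_0-\langle\gb,\hb\rangle
\]
are remainders of orders $0$ and $1$. By \eqref{eq:m1} and \eqref{eq:m2},
\begin{align*}
\sigma\mb^i_1&=J^i(\bmu)\,\zb^i+r_0(\bmu,\sigma\zb)\,\zb^i,\\
\mb^i_2&=\langle\gb,\zb\rangle\,\zb^i+\sigma^{-1}r_1(\bmu,\sigma\zb)\,\zb^i.
\end{align*}
By Lemma~\ref{lem:rem}, the last term of each line tends to zero in mean square, uniformly in $\bmu$. The leading terms satisfy $\E\|J^i(\bmu)\zb^i\|^2\le B^2d$ and
\[
\E\{\langle\gb,\zb\rangle^2\|\zb^i\|^2\}=d\|\gb\|^2+2\|\gb^i\|^2\le3d\cdot NdL^2.
\]
The equality holds because the coordinates of $\zb$ are independent and symmetric, with second moment $1$ and fourth moment $3$. Now apply the triangle inequality for the mean-square norm and sum over $i$.
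\end{proof}

\section{Convergence Rate of the Algorithm}\label{sec:rate}

One more assumption is needed to control the bias.

\begin{assumption}\label{as:smooth}
The mapping $\Mb$ is continuously differentiable on $\R^{Nd}$.
\end{assumption}

This follows from Assumption~5 of \cite{TK}, which asks for $\Mb$ to be twice differentiable.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:basic}--\ref{as:smooth} hold. Run \eqref{eq:alg} with $\gamma_t=c/t$, where $c\ge1/\nu$, and with
\[
\sigma_t=\begin{cases}a\,t^{-1/4},&\text{if }j=1,\\ a\,t^{-s},&\text{if }j=2,\end{cases}
\]
where $a>0$ and $s\ge1/2$. Then both $\bmu(t)$ and $\bxi(t)$ converge almost surely to the unique Nash equilibrium $\ab^*$, and
\[
\limsup_{t\to\infty}t^{j/2}\,\E\|\bmu(t)-\ab^*\|^2\le
\begin{cases}\frac{c^2B^2}{a^2}\,Nd,&j=1,\\[2pt] 6c^2L^2N^2d^2,&j=2.\end{cases}
\]
In particular, $\E\|\bmu(t)-\ab^*\|^2$ is $O(Nd/t^{1/2})$ for $j=1$ and $O(N^2d^2/t)$ for $j=2$.
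\end{theorem}

\subsection{Discussion on the result}

\subsubsection{Comparison with the original statement}
Theorem~\ref{th:main} contains \cite[Theorem~1]{TK}, including the endpoint $c=1/\nu$ and equilibria on the boundary of $\Ab$. Besides weakening Assumptions~\ref{as:basic} and~\ref{as:smooth}, it allows $s\ge1/2$ in place of $s\ge1$, and the query points converge almost surely rather than in probability. The constants involve neither the diameter of $\Ab$ nor any derivative of $\Mb$. As in \cite{TK}, the result is asymptotic: the time from which the leading term dominates depends on the game and is not estimated.

\subsubsection{Comparison with the original proof}
The argument in \cite{TK} uses a formula for the pseudo-gradient in mixed strategies (Lemma~1 there), variance bounds (Lemma~2 there), a bound on Gaussian integrals (Lemma~3 there), and continuity of the averaged pseudo-gradient. For the proofs of these four facts it refers to other papers. It then needs an almost-stability estimate (Proposition~1 there), a lemma on almost sure convergence, Chung's lemma, and the Portmanteau lemma.

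Here the game in mixed strategies does not appear, nothing is differentiated under an integral sign, and derivatives are only evaluated near $\Ab$. The only Gaussian tail estimate is Lemma~\ref{lem:rem}. Beyond calculus and basic integration theory, we use only the convergence of nonnegative supermartingales, stated in the Appendix.

\subsubsection{Two delicate steps that are avoided}
First, the proof of \cite[Proposition~1]{TK} applies a growth condition to the second derivatives of $\Mb$. The assumptions there do not imply this condition, as Section~\ref{sec:example} shows. Second, for $j=2$ the last recursion in \cite{TK} has the factor $1-1/t$ and an error $O(t^{-2})$, for which Chung's lemma gives only $O(t^{-1}\ln t)$. This second point is easily repaired by keeping a factor $2$ in the contraction, as we do below.

\subsection{Proof of main result}

The order $2$ of Lemma~\ref{lem:rem} gives the bias. As $J^i$ need not be twice differentiable in the opponents' actions, we first split off a term that does not depend on player $i$'s own perturbation.

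\begin{prop}\label{prop:bias}
Under Assumptions~\ref{as:basic}, \ref{as:compact}, \ref{as:growth}, and~\ref{as:smooth}, for $j=1,2$, we have $\E\,\mb_j=\Mb(\bmu)+o(\sigma)$ as $\sigma\to0$, uniformly in $\bmu\in\Ab$.
\end{prop}

\begin{proof}
Since $\E\,\zb=0$, the two estimates have the same mean, so we take $j=1$. Fix $i$. For $\theta\in[0,1]$, let $\hb_\theta$ be the vector $\hb$ with its $i$th block multiplied by $\theta$. Then $\|\hb_\theta\|\le\|\hb\|$ and
\[
J^i(\bmu+\hb)=J^i(\bmu+\hb_0)+\int_0^1\langle\Mb^i(\bmu+\hb_\theta),\hb^i\rangle\,d\theta.
\]
As $\nabla\Mb^i$ is uniformly continuous on compact sets,
\[
\Mb^i(\bmu+\hb_\theta)=\Mb^i(\bmu)+\nabla\Mb^i(\bmu)\hb_\theta+o(\|\hb\|),
\]
uniformly in $\bmu\in\Ab$ and $\theta$. Therefore
\begin{align}\label{eq:taylor}
J^i(\bmu+\hb)={}&J^i(\bmu+\hb_0)+\langle\Mb^i(\bmu),\hb^i\rangle\nonumber\\
&+\langle\nabla\Mb^i(\bmu)\hb_{1/2},\hb^i\rangle+r_2(\bmu,\hb),
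\end{align}
where $r_2$, defined by this equality, is a remainder of order $2$.

Put $\hb=\sigma\zb$ with $\sigma^2\le1/8$, multiply \eqref{eq:taylor} by $\zb^i/\sigma$, and take expectations. All terms are integrable by \eqref{eq:growth}. The first term on the right contributes zero, since $\hb_0$ is independent of $\zb^i$. The second contributes $\Mb^i(\bmu)$. The third becomes an odd function of $\zb$ and contributes zero. Hence
\[
\E\,\mb^i_1-\Mb^i(\bmu)=\sigma\,\E\{\sigma^{-2}r_2(\bmu,\sigma\zb)\,\zb^i\}.
\]
By Jensen's inequality and Lemma~\ref{lem:rem}, this is $o(\sigma)$ uniformly in $\bmu\in\Ab$.
\end{proof}

\begin{proof}(of Theorem~\ref{th:main})
Let $t\ge2$, and let $\F_t$ be generated by $\zb(1),\ldots,\zb(t-1)$. Define
\[
D_t=\|\bmu(t)-\ab^*\|^2,\quad\bb_t=\E\{\mb_j(t)|\F_t\}-\Mb(\bmu(t)),
\]
and put $V_1=B^2Nd/a^2$ and $V_2=3L^2N^2d^2$. The state $\bmu(t)$ lies in $\Ab$ and is $\F_t$-measurable, while $\zb(t)$ is independent of $\F_t$. Also, $\sigma_t^2\le a^2t^{-j/2}$. Thus Proposition~\ref{prop:bias} and Lemma~\ref{lem:moment} give
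\begin{equation}\label{eq:inputs}
\begin{aligned}
\|\bb_t\|^2&\le o(1)\,t^{-j/2},\\
\E\{\|\mb_j(t)\|^2|\F_t\}&\le(V_j+o(1))\,t^{1-j/2}.
\end{aligned}
\end{equation}
By uniformity in $\bmu$, both $o(1)$ terms are deterministic.

\emph{One step.} Projection onto $\Ab$ does not increase the distance to $\ab^*$. So \eqref{eq:alg}, \eqref{eq:svs}, and $c\nu\ge1$ yield
\begin{align*}
\E\{D_{t+1}|\F_t\}\le{}&\Big(1-\frac2t\Big)D_t+\frac{2c}{t}\|\bb_t\|\sqrt{D_t}\\
&+\frac{c^2}{t^2}\E\{\|\mb_j(t)\|^2|\F_t\}.
\end{align*}
Insert Young's inequality $2c\|\bb_t\|\sqrt{D_t}\le\frac12D_t+2c^2\|\bb_t\|^2$ and then \eqref{eq:inputs}. For every $K>c^2V_j$, we obtain a deterministic $T\ge2$ such that
\begin{align}\label{eq:rec}
\E\{D_{t+1}|\F_t\}\le\Big(1-\frac{3}{2t}\Big)D_t+\frac{K}{t^{1+j/2}},\quad t\ge T.
\end{align}

\emph{The rates.} By Bernoulli's inequality, $1-\frac{3}{2t}\le(1-\frac1t)^{3/2}$. Taking expectations in \eqref{eq:rec} and multiplying by $t^{3/2}$ gives
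\[
t^{3/2}\,\E D_{t+1}\le(t-1)^{3/2}\,\E D_t+Kt^{(1-j)/2}.
\]
This telescopes. Since $\sum_{k=1}^tk^{(1-j)/2}\le j\,t^{(3-j)/2}$ for $j=1,2$,
\[
t^{3/2}\,\E D_{t+1}\le(T-1)^{3/2}\,\E D_T+jKt^{(3-j)/2},
\]
where $\E D_T$ is finite because $\Ab$ is bounded. Divide by $t^{(3-j)/2}$, let $t\to\infty$, and then let $K\downarrow c^2V_j$. We get $\limsup_t t^{j/2}\,\E D_t\le jc^2V_j$, which is the stated bound.

\emph{Almost sure convergence.} We compensate for the error term as in \cite{RS}. By \eqref{eq:rec},
\[
W_t=D_t+K\sum_{k\ge t}k^{-1-j/2},\quad t\ge T,
\]
is a nonnegative supermartingale, so it converges almost surely. Since $\E W_t\to0$, the limit is zero by Fatou's lemma. Hence $\bmu(t)\to\ab^*$ almost surely. Finally,
\[
\E\sum_{t}\|\bxi(t)-\bmu(t)\|^6=\E\|\zb\|^6\sum_t\sigma_t^6<\infty,
\]
so $\bxi(t)-\bmu(t)\to0$ almost surely. Thus $\bxi(t)\to\ab^*$ almost surely, and in particular in probability.
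\end{proof}

\section{Example}\label{sec:example}

The following game shows why it helps to integrate remainders rather than derivatives. Two players choose $x,y\in[-1,1]$ and have the costs
\[
J^1(x,y)=x^2\big(2+\sin e^{y^4}\big),\qquad J^2(x,y)=y^2.
\]
Both costs are smooth, convex in the player's own action, and of at most quadratic growth. The pseudo-gradient $\Mb=(2x(2+\sin e^{y^4}),\,2y)$ satisfies \eqref{eq:svs} at the equilibrium $\ab^*=(0,0)$ with $\nu=2$. All five assumptions of \cite{TK} therefore hold. However,
\[
\partial_x\partial_y\Mb^1=8y^3e^{y^4}\cos e^{y^4}
\]
is not $O(\exp\{\|(x,y)\|^\alpha\})$ for any $\alpha<2$. So the hypothesis of \cite[Lemma~3]{TK} fails for the norm of the Hessian of $\Mb^1$. Theorem~\ref{th:main} applies directly. With $c=1/2$, $a=1$, and $B=3$, it gives $\limsup_t t^{1/2}\,\E\|\bmu(t)\|^2\le9/2$ for one-point feedback.

\section{Conclusion}\label{sec:conclusion}

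Both rates of \cite{TK} follow from three local Taylor expansions, one dominated convergence argument, and a telescoping sum. For the sampling radii considered, the bias does not enter the leading term of the bound, so the dependence on the dimension is that of the second moments of the estimates. An explicit finite-time version would need quantitative information on the continuity of $\nabla J^i$ and $\nabla\Mb$ and on the growth of the costs, which the present assumptions do not supply.

\begin{thebibliography}{99}

\bibitem{APT} A.~Akhavan, M.~Pontil, and A.~B. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.07862.

\bibitem{BLM} M.~Bravo, D.~S. Leslie, and P.~Mertikopoulos. Bandit learning in concave $N$-person games. In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1810.01925.

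\bibitem{DFR} D.~Drusvyatskiy, M.~Fazel, and L.~J. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. arXiv:2111.09456, 2021.

\bibitem{MHC} P.~Mertikopoulos, Y.-P. Hsieh, and V.~Cevher. A unified stochastic approximation framework for learning in games. arXiv:2206.03922, 2022.

\bibitem{MZ} P.~Mertikopoulos and Z.~Zhou. Learning in games with continuous action sets and unknown payoff functions. \emph{Mathematical Programming}, 173:465--507, 2019.

\bibitem{MKF} K.~Michou, M.~Kontalexi, and D.~Fotakis. Last-iterate equilibrium learning in symmetric congestion games under semi-bandit feedback. arXiv:2611.34861, 2026.

\bibitem{PT} B.~T. Polyak and A.~B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems of Information Transmission}, 26(2), 1990.

\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

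\bibitem{Spall} J.~C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Transactions on Automatic Control}, 37(3):332--341, 1992.

\bibitem{TK19} T.~Tatarenko and M.~Kamgarpour. Learning Nash equilibria in monotone games. In \emph{IEEE Conference on Decision and Control}, pages 3104--3109, 2019.

\bibitem{TK22} T.~Tatarenko and M.~Kamgarpour. On the rate of convergence of payoff-based algorithms to Nash equilibrium in strongly monotone games. arXiv:2202.11147, 2022.

\bibitem{TK} T.~Tatarenko and M.~Kamgarpour. Convergence rate of learning a strongly variationally stable equilibrium. In \emph{European Control Conference}, 2024. arXiv:2304.02355.

\bibitem{TK24} T.~Tatarenko and M.~Kamgarpour. Convergence rate of payoff-based generalized Nash equilibrium learning. arXiv:2411.08595, 2024.

\bibitem{TK25} T.~Tatarenko and M.~Kamgarpour. Convergence rate of generalized Nash equilibrium learning in strongly monotone games with linear constraints. arXiv:2507.12112, 2025.

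\bibitem{Williams} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}

\appendix
\subsection{Doob's Convergence Theorem (Chapter 11 in \cite{Williams})}

\begin{lem}
Let $(W_t)_{t\ge T}$ be nonnegative integrable random variables adapted to a filtration $(\F_t)$. If $\E\{W_{t+1}|\F_t\}\le W_t$ for all $t\ge T$, then $W_t$ converges almost surely to a finite limit.
\end{lem}

\end{document}
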